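# Reverse Selection in Online Super Learner Adaptive Designs: A Cube-Root Threshold for Choosing among Valid Surrogate Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The online super learner adaptive design of Zhang, Hudson, Petersen and van der Laan (2024) evaluates several surrogate-guided designs during an experiment and follows the one with the largest lower confidence bound. We ask which design it follows when several surrogates are valid, so that all of them lead to the right treatment rule but some lead there sooner. Suppose that the candidates learn the decision boundary at rate $n^{-r}$. For $r<1/3$, the best candidate is selected with probability tending to one. For $r>1/3$, the selection probabilities converge to those of a driftless diffusion whose covariance depends on the current leader. This limit can favor worse candidates. In a model with linear treatment effects and the smooth allocation function of Zhang et al., the worse of two candidates is selected more than half of the time, whatever the correlation of their errors. With threshold allocation and independent errors, any three or more candidates are selected in exactly the reverse order of merit. In both cases the design has larger regret than a candidate drawn at random. Comparing the candidates' early histories on later participants restores oracle performance.

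## 1 Introduction

### 1.1 Overview

An adaptive experiment with a slow primary outcome can be steered by short-term surrogates, and there are often several to choose from. Zhang et al. (2024) make this choice inside the experiment. Their design, TMLE-OSLAD, computes a Targeted Maximum Likelihood Estimator (TMLE) of the mean primary outcome that each candidate would have delivered so far. It then follows the candidate with the largest lower confidence bound. They prove that each TMLE is asymptotically normal, and they study the selection step by simulation.

In their second simulation scenario, every surrogate has the same optimal treatment rule as the primary outcome. The surrogates differ in how early and how strongly they reveal it. We call such surrogates *valid*. Which valid surrogate does TMLE-OSLAD follow in a long experiment? Asymptotic normality of the individual estimators does not answer this question, because all of them agree to first order. We give three results.

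First, we find the limit of the selection step. If the candidates locate the decision boundary to within $n^{-r}$, their cumulative regrets are of order $n^{1-2r}$. The noise in a comparison is of order $n^{(1-r)/2}$, so it dominates when $r>1/3$. The selected candidate also sets the randomization probabilities, and hence the noise in later comparisons. The limit is therefore a diffusion whose covariance changes with the leader (Theorem 1).

Second, we show that this noise has a direction. A candidate that disagrees more with the others is more likely to lead (Theorem 2). A hesitant candidate also keeps its lead longer, since its more balanced randomization makes the comparison less volatile. Poor surrogates produce both disagreement and hesitation. As a result, TMLE-OSLAD can do worse than choosing a surrogate at random, and its regret can exceed that of the oracle by an arbitrarily large factor (Theorem 3).

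Third, we give a remedy. The candidates' performance on the first $m$ participants can be ranked once somewhat more than $m^{3/2}$ participants have been observed. A design that uses this ranking eventually follows the oracle forever, whenever one candidate is better than the rest by a fixed ratio (Theorem 4).

### 1.2 Related Work

**Super learning and selection consistency.** Super learners are usually justified by oracle inequalities (van der Laan et al., 2007; Luedtke and van der Laan, 2016; Benkeser et al., 2018). For classification under the margin condition used here, the minimax remainder in such an inequality is $n^{-2/3}$ (Lecué, 2007). Its cumulative online counterpart is $n^{1/3}$ (Koolen et al., 2016).

The closest work to ours is Yang (2006). He relates consistent hold-out selection of classifiers to their probability of disagreement, and observes that the evaluation sample may have to dominate the training sample. See Shao (1993) and Yang (2007) for regression. The exponent $1/3$ can be anticipated from these results and from Kim and Pollard (1990), and our remedy adapts Yang's observation. Our main contribution concerns the other side of the threshold, where the remainder in those inequalities exceeds the regret of every candidate. There we identify the limiting selection probabilities and show that they can be ordered against merit.

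**Diffusion limits for adaptive experiments.** Kuang and Wager (2024) derive diffusion limits for experiments whose treatment effects shrink with the sample size. Here the treatment effects are fixed, and the signal weakens because the candidates learn. With two candidates our limit is the oscillating Brownian motion of Keilson and Wellner (1978). This process also arises in volatility control (McNamara, 1983) and in bandits with loss aversion (Chen et al., 2023). The tendency of adaptive choice to linger on low-variance options is related to the hot stove effect of Denrell and March (2001).

Section 2 describes the design and Section 3 analyzes its selection step. Section 4 establishes reverse selection among surrogates. Section 5 gives the remedy and Section 6 concludes. Proofs are in the appendices.

## 2 The Online Super Learner Adaptive Design

### 2.1 Statistical Setup

**Data structure.** Participant $i$ has covariates $W_i$, treatment $A_i\in\{0,1\}$, surrogate outcomes, and a primary outcome $Y_i\in[0,1]$. Let $\mathcal F_i$ be generated by the complete records of the first $i$ participants. The covariates $W_i\sim P_W$ are independent of $\mathcal F_{i-1}$. Given $(\mathcal F_{i-1},W_i,A_i)$, the outcomes have a fixed law that depends only on $(W_i,A_i)$. Write $\bar Q_0(a,w)$ and $\sigma^2(a,w)$ for the conditional mean and variance of $Y_i$. The conditional average treatment effect (CATE) is $B(w)=\bar Q_0(1,w)-\bar Q_0(0,w)$.

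**Follow-up.** When participant $i$ enrolls, the first $n_i<i$ primary outcomes are available. We take $n_i$ to be deterministic with $n_i/i\to1$. This covers bounded cohorts with a fixed follow-up time.

**Treatment randomization.** Fix $\nu\in(0,1/2)$. A randomization function $g$ maps $w$ to a treatment probability in $[\nu,1-\nu]$. We write $g(1\mid w)=g(w)=1-g(0\mid w)$. There are $J\ge2$ candidates. Candidate $j$ proposes a function $g_{j,i}$ computed from the data observed before participant $i$ enrolls. The function actually used is $g_{0,i}$. All of these are $\mathcal F_{i-1}$-measurable.

### 2.2 Evaluation of Candidate Designs

The estimand of Zhang et al. is
$$
\Psi_{n,j}=\frac1n\sum_{i=1}^n\sum_{a=0}^1\bar Q_0(a,W_i)\,g_{j,i}(a\mid W_i),
$$
and their oracle is the candidate that maximizes it. The best randomization function is $g^{\rm opt}=\nu+(1-2\nu)I(B>0)$. Define the regret and the cumulative regret by
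$$
R(g)=\int B\,(g^{\rm opt}-g)\,dP_W=\int|B|\,|g-g^{\rm opt}|\,dP_W,\qquad S_{n,j}=\sum_{i=1}^nR(g_{j,i}).
$$
Thus $S_{n,0}$ is the regret of the experiment, and $nE(\Psi_{n,j}-\Psi_{n,k})=E(S_{n,k}-S_{n,j})$.

### 2.3 TMLE-Based Selection

Let $\bar Q_n$ be an initial estimator of $\bar Q_0$, and write $Q^e=\operatorname{expit}(\operatorname{logit}Q+e)$. Put $\omega_{j,i}=g_{j,i}(A_i\mid W_i)/g_{0,i}(A_i\mid W_i)$. The targeted fit is $\bar Q_j^*=\bar Q_n^{\hat e_j}$, where $\hat e_j$ is the root in $e$ of
$$
\frac1n\sum_{i=1}^n\omega_{j,i}\{Y_i-\bar Q_n^{e}(A_i,W_i)\}. \tag{1}
$$
Substituting $\bar Q^*_j$ for $\bar Q_0$ in $\Psi_{n,j}$ gives the TMLE $\hat\Psi_{n,j}$. For a fixed normal quantile $z$, its lower confidence bound is
$$
L_{n,j}=\hat\Psi_{n,j}-\frac{z\hat\sigma_{n,j}}{\sqrt n},\qquad
\hat\sigma_{n,j}^2=\frac1n\sum_{i=1}^n\omega_{j,i}^2\{Y_i-\bar Q_j^*(A_i,W_i)\}^2 .
$$
TMLE-OSLAD selects $\hat\jmath_n=\arg\max_jL_{n,j}$ and uses $g_{0,i}=g_{\hat\jmath_{n_i},i}$, apart from finitely many initial participants. Any candidate may be followed when the bounds are undefined.

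## 3 Theoretical Analysis of the Selection Step

Fix $r\in(0,1/2]$ and put
$$
\varepsilon_i=i^{-r},\qquad a_n=\sum_{i\le n}\varepsilon_i,\qquad b_n=\sum_{i\le n}\varepsilon_i^2 .
$$
A boundary misplaced by $\varepsilon_i$ affects a fraction of order $\varepsilon_i$ of the population and costs regret of order $\varepsilon_i^2$. The ratio $b_n/\sqrt{a_n}$ tends to infinity if $r<1/3$ and to zero if $r>1/3$.

**Assumption 1 (Margin and noise).** For some $c_0$, $P_W(|B|\le u)\le c_0u$ for all $u>0$. The variance $\sigma^2(a,w)$ is bounded away from zero.

**Assumption 2 (Initial estimator).** The estimator $\bar Q_n$ lies in a fixed class $\mathcal Q$ of functions uniformly bounded away from $0$ and $1$, and $\|\bar Q_n-\bar Q_0\|_\infty=o_P(1)$. The supremum-norm covering numbers satisfy $\int_0^1\sqrt{\log N_\infty(u,\mathcal Q)}\,du<\infty$.

The entropy condition is that of Zhang et al. Assumption 2 allows $\bar Q_n=\bar Q_0$, so the effects below are not caused by a poor outcome regression. We first expand a difference of confidence bounds at a scale finer than $n^{-1/2}$. Let
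$$
\xi_i=\frac{2A_i-1}{g_{0,i}(A_i\mid W_i)}\{Y_i-\bar Q_0(A_i,W_i)\}.
$$

**Lemma 1 (Expansion of a comparison).** Suppose that Assumptions 1 and 2 hold and that $ER(g_{j,i})+ER(g_{k,i})=O(\varepsilon_i^2)$. Then
$$
n(L_{n,j}-L_{n,k})=S_{n,k}-S_{n,j}+\sum_{i=1}^n(g_{j,i}-g_{k,i})(W_i)\,\xi_i+o_P(\sqrt{a_n}).
$$

The confidence level does not appear in this expansion. The lemma already rules out consistent selection under weak conditions.

**Proposition 1 (Inconsistency).** In Lemma 1, suppose that $r>1/3$ and that $E\int(g_{j,i}-g_{k,i})^2dP_W\ge c\,\varepsilon_i$ for some $c>0$ and all large $i$. Then $\liminf_nP(L_{n,j}>L_{n,k})>0$, however much better candidate $k$ is.

To identify the limit, we assume that regrets and disagreements stabilize. If $g$ is in use, the conditional variance of $\xi_i$ at $w$ is
$$
\lambda_g(w)=\frac{\sigma^2(1,w)}{g(w)}+\frac{\sigma^2(0,w)}{1-g(w)}.
$$

**Assumption 3 (Stabilization of regrets).** For each $j$, $\varepsilon_i^{-2}R(g_{j,i})$ converges in $L^1$ to a constant $\rho_j$.

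**Assumption 4 (Stabilization of disagreements).** For all $j,k,l$,
$$
\varepsilon_i^{-1}\int(g_{j,i}-g_{k,i})^2\lambda_{g_{l,i}}\,dP_W\to D^{(l)}_{jk}\quad\text{in }L^1 .
$$
The limits are constants, and $-\sum_{j,k}c_jc_kD^{(l)}_{jk}>0$ for every nonzero $c$ with $\sum_jc_j=0$.

These assumptions refer to the experiment actually run. Section 4 verifies them in a model. Under Assumption 3, the oracle minimizes $\rho_j$ with probability tending to one; see (A.4).

Let $\ell(x)$ be the first index at which $x\in\mathbb R^J$ is largest. The *leader diffusion* is the continuous martingale $Z=(Z_1,\dots,Z_J)$ with $Z(0)=0$, $Z_1\equiv0$ and
$$
\langle Z_j-Z_k\rangle_t=\int_0^tD_{jk}^{(\ell(Z(s)))}\,ds\qquad\text{for all }j,k. \tag{2}
$$
Bass and Pardoux (1987) prove that a martingale problem is well posed if its diffusion matrix is nonsingular and is constant on each of finitely many polyhedra partitioning the space. Their theorem applies to $(Z_2,\dots,Z_J)$ by Assumption 4. Hence $Z$ exists and is unique in law.

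**Theorem 1 (Limit of the selection step).** Run TMLE-OSLAD under Assumptions 1–3.

(i) If $r<1/3$, then $P(\rho_{\hat\jmath_n}=\min_j\rho_j)\to1$ and $ES_{n,0}/b_n\to\min_j\rho_j$.

(ii) If $r>1/3$ and Assumption 4 holds, then
$$
P(\hat\jmath_n=j)\to p_j:=P\{\ell(Z(1))=j\},\qquad \frac{ES_{n,0}}{b_n}\to\sum_jp_j\rho_j .
$$

The regrets $\rho_j$ do not enter the law of $Z$. The limiting selection probabilities are also unchanged if the library contains further candidates whose average regret stays bounded away from zero, such as a non-adaptive trial (Appendix B).

**Corollary 1 (Selection probabilities).** In Theorem 1(ii), every $p_j$ is at most $\{1+\sqrt{\nu/(1-\nu)}\}^{-1}$. If $\sigma^2(0,\cdot)=\sigma^2(1,\cdot)$, every $p_j$ is at most $\{1+2\sqrt{\nu(1-\nu)}\}^{-1}$. If $J=2$, then
$$
p_2=\frac{\sqrt{D^{(1)}_{12}}}{\sqrt{D^{(1)}_{12}}+\sqrt{D^{(2)}_{12}}}. \tag{3}
$$

Zhang et al. use $\nu=0.1$, for which the two bounds are $3/4$ and $5/8$. Formula (3) favors the candidate under which the comparison is less noisy.

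A second effect remains when this feedback is absent. Suppose that the candidates take only the values $\nu$ and $1-\nu$, and that $\sigma^2(0,\cdot)=\sigma^2(1,\cdot)$. Then $\lambda_{g_{l,i}}$ does not depend on $l$, and $(g_{j,i}-g_{k,i})^2=(1-2\nu)|g_{j,i}-g_{k,i}|$. So all the matrices $D^{(l)}$ equal a single metric $D$.

**Theorem 2 (The more distant candidate is preferred).** In Theorem 1(ii), suppose that $D^{(l)}=D$ for all $l$ and that $D$ satisfies the triangle inequality. If $D_{jl}\le D_{kl}$ for every $l\notin\{j,k\}$, then $p_j\le p_k$. If one of these inequalities is strict, then $p_j<p_k$.

Independent errors make the worse candidate the more distant one. If candidates $j$ and $l$ err independently at a point, with probabilities $\pi_j$ and $\pi_l<1/2$, they disagree there with probability $\pi_l+\pi_j(1-2\pi_l)$. This increases with $\pi_j$.

## 4 Reverse Selection among Surrogate Outcomes

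### 4.1 Designs Guided by Valid Surrogates

**Outcomes.** Let $W=(X,V)$ be uniform on $[0,1]\times[-1,1]$, and let
$$
Y^{(k)}=\tfrac12+\tfrac12(2A-1)\gamma_kV+U_k,\qquad k=1,\dots,J,
$$
with $\gamma_k\in(0,1/2]$. The error vector $U\in[-1/4,1/4]^J$ is independent of $(W,A)$ and of the past. It has mean zero and nonsingular covariance $\Omega$. The primary outcome is $Y=Y^{(J)}$. Outcome $k$ has CATE $\gamma_kv$, so all outcomes share one optimal rule. Assumption 1 holds.

**CATE estimation.** Fix $r\in(0,1/2)$. Before participant $i$ enrolls, divide $[0,1]$ into $q=\lceil i^{1-2r}\rceil$ equal intervals. Suppose that $Y^{(k)}$ is then available for the first $N_k$ participants, where $N_k\in[n_i,i-1]$ is deterministic. For $x$ in an interval $T$, set
$$
h_{k,s}(v)=\frac q{N_k}\,I(X_s\in T)\,(1+3vV_s)\,\frac{(2A_s-1)(Y_s^{(k)}-1/2)}{g_{0,s}(A_s\mid W_s)},
$$
$$
\hat B_k(v)=\sum_{s\le N_k}h_{k,s}(v),\qquad \hat\tau_k(v)^2=\sum_{s\le N_k}h_{k,s}(v)^2 .
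$$
Thus $\hat B_k$ is the linear projection estimator of the CATE within the strip, and $\hat\tau_k$ estimates its standard error.

**Allocation.** Candidate $k$ proposes $g_{k,i}(x,v)=H\{\hat B_k(v)/\hat\tau_k(v)\}$, with $0/0=0$. Here $H:\mathbb R\to[\nu,1-\nu]$ is nondecreasing, satisfies $H(-t)=1-H(t)$ for $t\ne0$, and equals $1-\nu$ beyond some $t_0$.

The *threshold* allocation is $H(t)=\nu+(1-2\nu)I(t>0)$. We call $H$ *gradual* if $\nu<H<1-\nu$ on an interval of positive length. The allocation of Zhang et al. is gradual. It equals $\frac12+(1-2\nu)\{\frac34(t/z)-\frac14(t/z)^3\}$ on $[-z,z]$.

Write $\kappa(g)=1/\{g(1-g)\}$. The limiting boundary errors form a vector $\theta\sim N(0,\Gamma)$. Define
$$
\Gamma_{jk}=\kappa(\nu)\Big(\frac1{12}+\frac{\Omega_{jk}}{\gamma_j\gamma_k}\Big),\qquad \tau_k^2=\Gamma_{kk},\qquad G_k(y)=H\Big(\frac{y-\theta_k}{\tau_k}\Big).
$$

**Proposition 2 (Verification of the assumptions).** Consider any design for which $g_{0,i}$ is one of these candidates with probability tending to one. Then Assumptions 3 and 4 hold with
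$$
\rho_k=c_H\gamma_J\tau_k^2,\qquad D^{(l)}_{jk}=\frac{\Omega_{JJ}}2\,E\int_{\mathbb R}(G_j-G_k)^2\kappa(G_l)\,dy, \tag{4}
$$
where $c_H>0$ depends only on $H$.

This covers TMLE-OSLAD and also each candidate run alone. A smaller $\tau_k$ therefore means a better candidate, both along the shared history and in an experiment of its own.

### 4.2 Selection in Reverse Order of Merit

**Theorem 3 (Reverse selection).** Run TMLE-OSLAD in this model, with $r\in(1/3,1/2)$ and an initial estimator satisfying Assumption 2.

(a) Let $J=2$ and let $H$ be gradual. For every $\Omega$, $\rho_j<\rho_k$ implies $p_j<1/2<p_k$.

(b) Let $J\ge3$, let $H$ be the threshold allocation, and let $\Omega$ be diagonal. Then $\rho_j<\rho_k$ implies $p_j<p_k$.

(c) Let $J$, $H$ and $\Omega$ be arbitrary. As $\gamma_J\to0$ with the other parameters fixed, $\rho_J/\rho_k\to\infty$ for every $k<J$, while $p_J\to p_H\ge1/2$. The constant $p_H$ depends only on $H$, and it exceeds $1/2$ if $H$ is gradual.

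In cases (a) and (b), unless all the $\rho_j$ are equal,
$$
\lim_n\frac{ES_{n,0}}{b_n}>\frac1J\sum_{j=1}^J\rho_j . \tag{5}
$$

The right side of (5) is attained by drawing one candidate uniformly at the outset and running it alone. Part (c) concerns a primary outcome with a weak signal, which is a main reason to use surrogates. Adding any fixed number of good surrogates does not dilute the preference for the poor candidate.

## 5 Retrospective Evaluation of Candidate Designs

TMLE-OSLAD evaluates each function $g_{j,i}$ on participant $i$ alone, although every later participant carries information about it. To use that information, choose integers $m=m_n\to\infty$ such that
$$
\delta_n:=m_n^{3/4}\sqrt{(\log n)/n}\to0 .
$$
Let $\bar g_{j,m}=m^{-1}\sum_{i\le m}g_{j,i}$. The *retrospective design* selects
$$
\tilde\jmath_n=\arg\max_j\sum_{i=m+1}^n\frac{(2A_i-1)Y_i}{g_{0,i}(A_i\mid W_i)}\,\bar g_{j,m}(W_i)
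$$
and uses the winner's current proposal, $g_{0,i}=g_{\tilde\jmath_{n_i},i}$.

**Theorem 4 (Oracle property).** Under Assumption 1 there is a constant $C$ such that, almost surely, for all large $n$,
$$
S_{m_n,\tilde\jmath_n}\le(1+C\delta_n)\min_jS_{m_n,j}+C\delta_n . \tag{6}
$$
This has two consequences.

(i) Consider the event that some $j^*$ satisfies $\limsup_mS_{m,j^*}/S_{m,j}<1$ for every $j\ne j^*$. Almost surely on this event, $\tilde\jmath_n=j^*$ for all large $n$, and $S_{n,0}-S_{n,j^*}$ is eventually constant.

(ii) Under Assumption 3, $ES_{n,0}/b_n\to\min_j\rho_j$ for every $r\in(0,1/2]$.

Inequality (6) is a martingale version of the hold-out bound under a margin condition (Blanchard and Massart, 2006). Part (i) allows invalid surrogates and unequal, unknown learning rates. Part (ii) applies to every model in Theorem 3. The design acts on an old ranking, so it gives no such guarantee when the ranking keeps changing.

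## 6 Conclusions

Valid inference for each candidate design does not ensure good selection among them. Once valid surrogates are learned faster than the cube-root rate, TMLE-OSLAD responds to their disagreement and to the noise they induce. Both can favor the worse surrogate. Retrospective evaluation removes the problem when the ranking is stable.

These results are asymptotic. At $r=2/5$, the exponent quoted by Zhang et al. for the first-order Highly Adaptive Lasso, the signal-to-noise ratio decays only as $n^{-1/10}$. There is thus no conflict with their simulations of 2,500 participants, in which the oracle is selected most often. We have not verified our assumptions for that learner. For gradual allocation with three or more candidates, we have identified and bounded the limit, but we have not proved a complete ordering of the $p_j$.

## Appendix A. Expansion of a Comparison

Throughout, $C$ is a constant that may change between occurrences, and $\|\cdot\|_1$ is the $L^1(P_W)$ norm. We use Burkholder's inequality in the following form (Hall and Heyde, 1980, Theorem 2.11). If a martingale $M$ starts at zero and has increments bounded by $d$, then $E|M_n|^p\le C_p(E\langle M\rangle_n^{p/2}+d^p)$ for $p\ge2$.

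Splitting according to whether $|B|\le u$ gives $\|g-g^{\rm opt}\|_1\le c_0u+R(g)/u$. Optimizing over $u$ yields
$$
\|g-g^{\rm opt}\|_1^2\le4c_0R(g). \tag{A.1}
$$
Put $\Delta_i=(g_{j,i}-g_{k,i})(W_i)$ and $M_n=\sum_{i\le n}\Delta_i\xi_i$. Under the hypothesis of Lemma 1, (A.1) gives $E\|g_{j,i}-g_{k,i}\|_1^2=O(\varepsilon_i^2)$. Also $\langle M\rangle_n\le C\sum_i\|g_{j,i}-g_{k,i}\|_1$. The inequalities of Markov, Minkowski and Burkholder now give
$$
\sum_{i\le n}|\Delta_i|=O_P(a_n),\qquad E\langle M\rangle_n^2=O(a_n^2),\qquad EM_n^4=O(a_n^2). \tag{A.2}
$$

**Proof of Lemma 1.** We repeatedly use $a_n/\sqrt n=o(\sqrt{a_n})$.

*Step 1: the fluctuations.* The weights lie in $[\nu,1/\nu]$. The score (1) is decreasing in $e$, and on $[-1,1]$ its derivative is bounded above by a negative constant. At $e=0$ the score is $o_P(1)$, by the martingale law of large numbers and Assumption 2. So the root exists with probability tending to one, $\hat e_j=o_P(1)$, and $\|\bar Q_j^*-\bar Q_0\|_\infty=o_P(1)$.

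Since $|\omega_{j,i}-\omega_{k,i}|\le|\Delta_i|/\nu$, the scores for $j$ and $k$ differ uniformly by $O_P(a_n/n)$. Hence
$$
|\hat e_j-\hat e_k|=O_P(a_n/n). \tag{A.3}
$$

*Step 2: the standard errors.* By (A.2) and (A.3), $\hat\sigma_{n,j}^2-\hat\sigma_{n,k}^2=O_P(a_n/n)$. By Step 1 and the martingale law of large numbers, $\hat\sigma^2_{n,j}\ge\nu^2\inf\sigma^2-o_P(1)$. Therefore
$$
\sqrt n(\hat\sigma_{n,j}-\hat\sigma_{n,k})=O_P(a_n/\sqrt n)=o_P(\sqrt{a_n}).
$$

*Step 3: the estimators.* For coefficients $c_i(a)$ measurable with respect to $(\mathcal F_{i-1},W_i)$, define
$$
\mathbb T(c,F)=\sum_{i\le n}\sum_ac_i(a)\Big\{1-\frac{I(A_i=a)}{g_{0,i}(a\mid W_i)}\Big\}F(a,W_i).
$$
Let $g_j$ stand for the coefficients $g_{j,i}(a\mid W_i)$. The score equation gives
$$
n(\hat\Psi_{n,j}-\Psi_{n,j})=\sum_i\omega_{j,i}\{Y_i-\bar Q_0(A_i,W_i)\}+\mathbb T(g_j,\bar Q_j^*-\bar Q_0).
$$
Subtracting the same identity for $k$ leaves
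$$
M_n+\mathbb T(g_j-g_k,\bar Q_j^*-\bar Q_0)+\mathbb T(g_k,\bar Q_j^*-\bar Q_k^*).
$$
We show that the last two terms are $o_P(\sqrt{a_n})$.

Suppose that $\sum_i\max_ac_i(a)^2\le s$ for a constant $s$. Hoeffding's lemma, applied conditionally to each summand, gives $E\exp\{t\,\mathbb T(c,F)\}\le\exp(Ct^2s\|F\|_\infty^2)$. As $\mathbb T$ is linear in $F$, Dudley's inequality applies (van der Vaart and Wellner, 1996, Corollary 2.2.8). For any class $\mathcal G$,
$$
E\sup_{F\in\mathcal G,\ \|F\|_\infty\le\delta}|\mathbb T(c,F)|\le C\sqrt s\int_0^\delta\sqrt{\log\{1+N_\infty(u,\mathcal G)\}}\,du .
$$
The classes $\{Q^e-\bar Q_0\}$ and $\{Q^e(1-Q^e)\}$, with $Q\in\mathcal Q$ and $|e|\le1$, are Lipschitz images of $\mathcal Q\times[-1,1]$. Their entropy integrals are therefore finite.

For the first term, multiply the $i$th coefficient of $g_j-g_k$ by $I(\sum_{s\le i}|\Delta_s|\le Ka_n)$ and apply the bound with $s=Ka_n$. Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. By (A.2) and Step 1, the term is $o_P(\sqrt{a_n})$.

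For the second term, write $\bar Q_j^*-\bar Q_k^*=\int_{\hat e_k}^{\hat e_j}\bar Q_n^e(1-\bar Q_n^e)\,de$. The bound with $s=n$ shows that the term is $|\hat e_j-\hat e_k|\,O_P(\sqrt n)$. This is $o_P(\sqrt{a_n})$ by (A.3).

*Step 4: the estimands.* The variable $\{B(g^{\rm opt}-g_{j,i})\}(W_i)$ lies in $[0,1]$ and has conditional mean $R(g_{j,i})$. Its conditional variance is at most that mean. Thus
$$
n(\Psi_{n,j}-\Psi_{n,k})=S_{n,k}-S_{n,j}+O_P(\sqrt{b_n}). \tag{A.4}
$$
Since $b_n=o(a_n)$, the lemma follows. ∎

**Proof of Proposition 1.** We have $S_{n,j}+S_{n,k}=O_P(b_n)=o_P(\sqrt{a_n})$. The variables $M_n/\sqrt{a_n}$ have mean zero, variances bounded away from zero, and bounded fourth moments. Every subsequential weak limit therefore has mean zero and positive variance, so it gives positive mass to $(0,\infty)$. Lemma 1 and the portmanteau theorem complete the proof. ∎

## Appendix B. Convergence to the Leader Diffusion

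**Lemma B.1.** Let $Z^n$ be martingales on $[0,1]$ with $Z^n(0)=0$ and $Z^n_1\equiv0$. Suppose that their jumps are bounded by constants tending to zero, and that their predictable variations at time one are bounded in $L^2$. Let $\ell_n(t)$ be measurable processes with values in $\{1,\dots,J\}$. Suppose that, in probability,

(a) $\sup_t\big|\langle Z^n_j-Z^n_k\rangle_t-\int_0^tD_{jk}^{(\ell_n(s))}ds\big|\to0$ for all $j,k$;

(b) $\max_jZ^n_j(t)-Z^n_{\ell_n(t)}(t)\to0$ for every $t\in(0,1)$.

Then $Z^n$ converges weakly to $Z$. Moreover, the coordinates of $Z(1)$ are almost surely distinct.

**Proof.** By (a), the predictable variations are tight with continuous limits. Hence $Z^n$ is tight (Jacod and Shiryaev, 2003, Theorem VI.4.13), and its limits are continuous because the jumps vanish. Pass to a subsequence along which $Z^n$ and the variations converge jointly, to $Z'$ and $(K_{jk})$. Burkholder's inequality bounds $Z^n(1)$ in $L^4$. By uniform integrability, $Z'$ is a martingale with $\langle Z'_j-Z'_k\rangle=K_{jk}$.

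For $j\ne k$, (a) gives $dK_{jk}\ge\min_lD^{(l)}_{jk}\,dt$, and this minimum is positive. The occupation times formula then shows that, almost surely, $Z'_j(t)\ne Z'_k(t)$ for almost every $t$. Together with (b), this gives $P\{\ell_n(t)\ne\ell(Z^n(t))\}\to0$ for almost every $t$. We may therefore replace $\ell_n$ by $\ell(Z^n)$ in (a).

The map $x\mapsto\int_0^tD_{jk}^{(\ell(x(s)))}ds$ is continuous at continuous paths that have ties only on a null set of times. So $Z'$ satisfies (2), and uniqueness identifies its law.

Uniqueness also shows that $Z(t)$ has the law of $\sqrt t\,Z(1)$. The probability of a tie is thus constant in $t>0$. It vanishes for almost every $t$, and hence at $t=1$. ∎

**Proof of Theorem 1.** Assumption 3 gives $S_{n,j}/b_n\to\rho_j$ in $L^1$. If $r<1/3$, Lemma 1 and (A.2) give $n(L_{n,j}-L_{n,k})/b_n\to\rho_k-\rho_j$ in probability. This proves the selection claim in (i).

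Let $r>1/3$ and put $M_{j,i}=\sum_{s\le i}(g_{j,s}-g_{1,s})(W_s)\xi_s$. For $a_i\le ta_n<a_{i+1}$, define $Z_j^n(t)=M_{j,i}/\sqrt{a_n}$, and let $\ell_n(t)$ be the candidate followed for participant $i+1$. The jump and moment conditions of Lemma B.1 follow from boundedness and (A.2).

Suppose that candidate $l$ is followed for participant $i$. That participant adds $\int(g_{j,i}-g_{k,i})^2\lambda_{g_{l,i}}dP_W$ to $\langle M_j-M_k\rangle$. By Assumption 4, this differs from $\varepsilon_iD^{(l)}_{jk}$ by an error whose maximum over $l$ is $o(\varepsilon_i)$ in $L^1$. Summing gives condition (a).

For condition (b), fix $t$, take the corresponding $i$, and let $N=n_{i+1}$. The index $\ell_n(t)$ maximizes $L_{N,j}$. Since $b_N=o(\sqrt{a_N})$, Lemma 1 gives
$$
N(L_{N,j}-L_{N,1})=M_{j,N}+o_P(\sqrt{a_N}).
$$
Also $E(M_{j,i}-M_{j,N})^2=O(a_i-a_N)=o(a_n)$, because $N/i\to1$. This proves (b).

The same expansion at $N=n$, together with Lemma B.1, shows that $\{n(L_{n,j}-L_{n,1})/\sqrt{a_n}\}_j$ converges in law to $Z(1)$. This limit has no ties, so $P(\hat\jmath_n=j)\to p_j$.

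In both cases, Assumption 3 gives
$$
ER(g_{0,i})=\varepsilon_i^2\Big\{\sum_j\rho_jP(\hat\jmath_{n_i}=j)+o(1)\Big\}. \tag{B.1}
$$
Since $b_n\to\infty$, summation proves the regret claims. ∎

**Additional candidates.** Step 1 of Appendix A gives $L_{n,j}-\Psi_{n,j}=o_P(1)$ for any candidate, with no condition on its regret. A candidate with $S_{n,j}/n$ bounded away from zero in probability is therefore selected with probability tending to zero. By Cauchy–Schwarz and (A.1), the participants assigned by such candidates add only $o(a_n)$ in expectation to the variations above. The limits of the selection probabilities are unchanged.

**Proof of Corollary 1.** We use a verification argument of the kind in McNamara (1983). For $0<\alpha\le\beta$ and $t<1$, let
$$
u(t,x)=\begin{cases}1-\dfrac{2\alpha}{\alpha+\beta}\,\Phi\Big(\dfrac{-x}{\alpha\sqrt{1-t}}\Big),&x\ge0,\\[2ex]\dfrac{2\beta}{\alpha+\beta}\,\Phi\Big(\dfrac{x}{\beta\sqrt{1-t}}\Big),&x\le0,\end{cases}
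$$
where $\Phi$ is the standard normal distribution function. This function is bounded and of class $C^{1,2}$. For $x>0$ it is concave in $x$ and $u_t+\alpha^2u_{xx}/2=0$. For $x<0$ it is convex in $x$ and $u_t+\beta^2u_{xx}/2=0$.

Take $X=Z_j-Z_k$ with $k\ne j$, and set $\alpha^2=\min_lD_{jk}^{(l)}$ and $\beta^2=\max_lD^{(l)}_{jk}$. By Itô's formula, $u(t,X(t))$ is a supermartingale. As $t\uparrow1$ it converges to $I\{X(1)>0\}$, because $X(1)\ne0$ almost surely. Hence
$$
p_j\le P\{X(1)>0\}\le u(0,0)=\frac{\beta}{\alpha+\beta}.
$$
We always have $\lambda_g/\lambda_{g'}\ge\nu/(1-\nu)$. With equal variances in the two arms, $\lambda_g/\lambda_{g'}\ge4\nu(1-\nu)$. These bounds pass to $\alpha^2/\beta^2$ and prove the first two claims.

If $J=2$, choose $j$ with $D^{(j)}_{12}=\alpha^2$. Then $u(t,X(t))$ is a martingale and both inequalities are equalities. This gives (3). ∎

## Appendix C. Ordering of the Selection Probabilities

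**Proof of Theorem 2.** Here $Z(1)$ is Gaussian. The number $p_j$ is the probability that the nonsingular centered normal vector $(Z_j(1)-Z_l(1))_{l\ne j}$ lies in the positive orthant. Its correlations are $\varrho(D_{jl},D_{jl'},D_{ll'})$, where
$$
\varrho(a,b,c)=\frac{a+b-c}{2\sqrt{ab}}.
$$
Such an orthant probability is nondecreasing in each correlation (Slepian, 1962). Its derivative in a correlation is a bivariate density at zero times a conditional orthant probability (Plackett, 1954). The derivative is therefore positive at nonsingular matrices. By linear interpolation, it suffices to compare the correlation matrices for $j$ and $k$ entry by entry, after exchanging the labels $j$ and $k$.

First let $l,l'\notin\{j,k\}$ be distinct. On the convex set $\{a,b>0,\ |a-b|\le c\}$,
$$
\partial_a\varrho=\frac{a-b+c}{4a\sqrt{ab}}\ge0,\qquad\partial_b\varrho=\frac{b-a+c}{4b\sqrt{ab}}\ge0 .
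$$
For $c=D_{ll'}$, this set contains both $(D_{jl},D_{jl'})$ and $(D_{kl},D_{kl'})$ by the triangle inequality. The second point dominates the first, so the correlation for $k$ is at least that for $j$.

The remaining entries are $\varrho(D_{jk},D_{jl},D_{kl})$ for $j$ and $\varrho(D_{jk},D_{kl},D_{jl})$ for $k$. They are the cosines of the angles at $Z_j(1)$ and $Z_k(1)$ in the nondegenerate $L^2$ triangle with third vertex $Z_l(1)$. Since $D_{kl}\ge D_{jl}$, the angle at $Z_j(1)$ faces the longer side and has the smaller cosine. The comparison is strict when $D_{kl}>D_{jl}$. ∎

## Appendix D. Proofs for the Surrogate Model

**Proof of Proposition 2.** Write $\varepsilon=\varepsilon_i$, so that $q/N_k\sim\varepsilon^2$. In a strip $T$, write $\hat B_k(v)=\hat\alpha_k+\hat\gamma_kv$.

*Step 1: localization.* The inverse-weighted outcome in $h_{k,s}$ has conditional mean $\gamma_kV_s$ given $(\mathcal F_{s-1},W_s)$. Hence $\hat\alpha_k$ and $\hat\gamma_k-\gamma_k$ are martingale sums. Their increments and their predictable variations are $O(\varepsilon^2)$. Also, $\hat\tau_k(0)^2$ is at most $C\varepsilon^4$ times a Binomial$(N_k,1/q)$ variable. Put
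$$
K_T=\max_k\frac2{\gamma_k}\big\{|\hat\alpha_k|+|\hat\gamma_k-\gamma_k|+4t_0\hat\tau_k(0)\big\}.
$$
By Burkholder's inequality, $K_T/\varepsilon$ is bounded in every $L^p$, uniformly in $i$, $T$ and the design.

Minkowski's inequality gives
$$
|\hat\tau_k(v)-\hat\tau_k(0)|\le3|v|\,\hat\tau_k(0). \tag{D.1}
$$
If $K_T<|v|\le1$, then $\hat\gamma_k>\gamma_k/2$ and
$$
\operatorname{sign}(v)\hat B_k(v)\ge\gamma_k|v|/2-|\hat\alpha_k|>t_0\hat\tau_k(v).
$$
So every candidate equals $g^{\rm opt}$ there. Consequently, for every $v\neq0$,
$$
\sup_xE|g_{0,i}(x,v)-g^{\rm opt}(v)|\to0. \tag{D.2}
$$

*Step 2: the limit in a strip.* The predictable covariation of $\hat\alpha_j/\varepsilon$ and $\hat\alpha_k/\varepsilon$ is
$$
\frac{1+o(1)}{i}\sum_{s\le N_j\wedge N_k}q\int_{T\times[-1,1]}\Big(\frac{\gamma_j\gamma_kv^2}4+\Omega_{jk}\Big)\kappa(g_{0,s})\,dP_W .
$$
We have $\kappa(g^{\rm opt})=\kappa(\nu)$. By (D.2) and dominated convergence, the covariation tends to $\gamma_j\gamma_k\Gamma_{jk}$ in $L^1$, uniformly in $T$. The covariation between different strips is zero.

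The normalized increments are $O(\varepsilon)$, so the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). Along any sequence of pairs of distinct strips, the two vectors $(-\hat\alpha_k/(\gamma_k\varepsilon))_k$ converge to independent copies of $\theta$.

Moreover, $\hat\gamma_k\to\gamma_k$ in probability. Since $\hat\tau_k(0)^2$ is the sum of the squared increments of $\hat\alpha_k$, also $\hat\tau_k(0)/\varepsilon\to\gamma_k\tau_k$ in probability. Take an almost sure representation of these limits. By (D.1), $g_{k,i}(x,\varepsilon y)\to G_k(y)$ for almost every $y$, because $H$ has only countably many discontinuities.

*Step 3: averaging over strips.* Each quantity in Assumptions 3 and 4 is an average $q^{-1}\sum_T\zeta_T$ of strip contributions. After the substitution $v=\varepsilon y$, these are respectively
$$
\frac{\gamma_J}2\int|y|\,|g_{k,i}-g^{\rm opt}|\,dy
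\qquad\text{and}\qquad
\frac{\Omega_{JJ}}2\int(g_{j,i}-g_{k,i})^2\kappa(g_{l,i})\,dy .
$$
The integrands vanish for $|y|>K_T/\varepsilon$. So the $\zeta_T$ have uniformly bounded moments, and truncation to a fixed large interval changes them with uniformly small probability.

By Step 2, along any sequence of pairs of distinct strips, $(\zeta_T,\zeta_{T'})$ converges in law to two independent copies of the corresponding integral of the $G_k$. Thus $E\zeta_T$ converges uniformly in $T$, and $\max_{T\ne T'}|\operatorname{Cov}(\zeta_T,\zeta_{T'})|\to0$. As $q\to\infty$, the averages converge in $L^2$ to the means of the limiting integrals. Rescaling $y$ by $\tau_k$ gives (4), with
$$
c_H=\tfrac12E\int|y|\,|H(y-\mathcal N)-g^{\rm opt}(y)|\,dy,\qquad \mathcal N\sim N(0,1).
$$

Finally, if $\sum_jc_j=0$, then
$$
-\sum_{j,k}c_jc_kD^{(l)}_{jk}=\Omega_{JJ}\,E\int\Big(\sum_jc_jG_j\Big)^2\kappa(G_l)\,dy.
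$$
Suppose that $c_k\ne0$. Since $\Gamma$ is nonsingular, $\theta_k$ lies far below all other coordinates with positive probability. On that event $\sum_jc_jG_j=(1-2\nu)c_k$ on an interval, so the expression is positive. ∎

**Proof of Theorem 3.** Proposition 2 allows us to apply Theorem 1(ii).

*(a)* By symmetry, suppose that $\tau_1<\tau_2$. In view of (3), we must show that $D^{(1)}_{12}>D^{(2)}_{12}$. Define
$$
F(s,t)=\{H(s)-H(t)\}^2\{\kappa(H(s))-\kappa(H(t))\}.
$$
This function is antisymmetric. It is nonnegative almost everywhere on $\{|s|>|t|\}$, because $\kappa(H(t))$ is nondecreasing in $|t|>0$. As $H$ is gradual, $F$ is positive on a part of that region with positive measure.

Let $\phi$ be the centered normal density of $\theta_1-\theta_2$. Substitute $s=(y-\theta_1)/\tau_1$ and $t=(y-\theta_2)/\tau_2$ in (4), and then use antisymmetry. This gives
$$
\begin{aligned}
D^{(1)}_{12}-D^{(2)}_{12}
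&=\frac{\Omega_{22}\tau_1\tau_2}2\iint F(s,t)\,\phi(\tau_2t-\tau_1s)\,ds\,dt\\
&=\frac{\Omega_{22}\tau_1\tau_2}2\iint_{|s|>|t|}F(s,t)\{\phi(\tau_2t-\tau_1s)-\phi(\tau_2s-\tau_1t)\}\,ds\,dt .
\end{aligned}
$$
The integrals converge absolutely, since both $D^{(l)}_{12}$ are finite. The difference of densities is positive on $\{|s|>|t|\}$, because
$$
(\tau_2s-\tau_1t)^2-(\tau_2t-\tau_1s)^2=(\tau_2^2-\tau_1^2)(s^2-t^2)>0 .
$$

*(b)* For the threshold allocation, $D^{(l)}_{jk}$ is a constant multiple of $E|\theta_j-\theta_k|$. This is a metric and does not depend on $l$. Put $s_k^2=\Omega_{kk}/\gamma_k^2$. For $j\neq k$, the metric is proportional to $(s_j^2+s_k^2)^{1/2}$, while $\rho_k$ is proportional to $1/12+s_k^2$. So $\rho_j<\rho_k$ implies $D_{jl}<D_{kl}$ for every $l\notin\{j,k\}$. Theorem 2 applies.

*(c)* As $\gamma_J\to0$, we have $\tau_J\to\infty$, while the law of $(\theta_k)_{k<J}$ stays fixed. Thus $\rho_J/\rho_k\to\infty$. For $j,k<J$, the constants $D^{(l)}_{jk}$ remain bounded, so $\max_{k<J}|Z_k(t)|=O_P(1)$.

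Rescale $y$ by $\tau_J$ in (4). For $k<J$, $E\int|G_k(\tau_Jy)-g^{\rm opt}(y)|\,dy\to0$. Hence $2D^{(l)}_{1J}/(\Omega_{JJ}\tau_J)$ converges to
$$
d_-=E\int\{H(y-\mathcal N)-g^{\rm opt}(y)\}^2\kappa(\nu)\,dy\qquad\text{if }l<J,
$$
$$
d_+=E\int\{H(y-\mathcal N)-g^{\rm opt}(y)\}^2\kappa(H(y-\mathcal N))\,dy\qquad\text{if }l=J.
$$
Here $0<d_+\le d_-$, and $d_+<d_-$ if $H$ is gradual.

Apply Lemma B.1 with two coordinates to $(0,Z_J/\sqrt{\tau_J})$, taking the index to be $2$ exactly when $\ell(Z(t))=J$. The limits above give condition (a). The bound on the other coordinates gives condition (b). That bound also shows that $p_J-P\{Z_J(1)>0\}\to0$. By (3),
$$
p_J\to p_H=\frac{\sqrt{d_-}}{\sqrt{d_-}+\sqrt{d_+}}.
$$

Finally, (5) follows from (a), (b) and the identity
$$
\sum_jp_j\rho_j-\frac1J\sum_j\rho_j=\frac1J\sum_{j<k}(p_j-p_k)(\rho_j-\rho_k).\qquad∎
$$

## Appendix E. Proof of the Oracle Property

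**Proof of Theorem 4.** Take $n$ large enough that $m\le n/2$ and $\delta_n\le1/2$. For $i>m$, let
$$
x_{j,i}=\frac{(2A_i-1)Y_i}{g_{0,i}(A_i\mid W_i)}\,(g^{\rm opt}-\bar g_{j,m})(W_i).
$$
The index $\tilde\jmath_n$ minimizes the average $\hat R_j$ of $x_{j,m+1},\dots,x_{j,n}$. These variables are bounded by $1/\nu$. Their conditional mean is $R_j:=R(\bar g_{j,m})=S_{m,j}/m$, which is $\mathcal F_m$-measurable. By (A.1), their conditional variance is at most $C\sqrt{R_j}$.

Freedman's (1975) inequality states that a martingale with increments bounded by $d$ and predictable variation at most $s$ satisfies $P(|M|\ge x)\le2\exp\{-x^2/(2s+2dx)\}$. Apply it conditionally on $\mathcal F_m$, and put $t=(\log n)/n$. With probability at least $1-2J/n^2$, for all $j$,
$$
|\hat R_j-R_j|\le C(R_j^{1/4}t^{1/2}+t)\le\delta_nR_j+C\delta_n^{-1/3}t^{2/3}.
$$
The second step is Young's inequality. Since $mt^{2/3}=\delta_n^{4/3}$, we obtain
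$$
|m\hat R_j-S_{m,j}|\le\delta_n(S_{m,j}+C).
$$
Comparing $\tilde\jmath_n$ with a minimizer of $S_{m,j}$ gives (6). By the Borel–Cantelli lemma, it holds almost surely for all large $n$.

On the event in (i), there is a random $c>0$ such that, for all large $m$ and all $j\ne j^*$, both $S_{m,j}\ge c$ and $S_{m,j^*}\le(1-c)S_{m,j}$. The first bound holds because $S_{m,j}$ is nondecreasing and eventually positive. As $\delta_n\to0$, inequality (6) eventually excludes every $j\ne j^*$. From then on $g_{0,i}=g_{j^*,i}$.

Under Assumption 3, $S_{m,j}/b_m\to\rho_j$ in probability. So (6) gives $P(\rho_{\tilde\jmath_n}=\min_j\rho_j)\to1$. Applying (B.1) with $\tilde\jmath$ in place of $\hat\jmath$ proves (ii). ∎
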